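\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Sharp linesearch constants for proximal extrapolated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malitsky's proximal extrapolated gradient methods choose their stepsizes by a local Lipschitz test with a constant $\alpha<\sqrt2-1$, and he asked whether this constant can be enlarged. We show that his convergence theorem holds, for the same algorithms, for all $\alpha<1/2$, and that it is false for every $\alpha>1/2$. The operator only has to be continuous and monotone with respect to the solutions. We then give a restarted method that converges under the same assumptions for all $\alpha<\alpha_*=2\ph^{-5/2}\approx0.6006$, where $\ph$ is the golden ratio. If the operator is $L$-Lipschitz near the limit, its average stepsize per operator value can be made arbitrarily close to $\alpha_*/L$ without knowing $L$. Under these assumptions, no deterministic method that relies on one Lipschitz inequality per operator value can certify a larger one.
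\end{abstract}

{\small\noindent
{\bfseries Mathematics Subject Classification:} 47J20, 65K15, 65Y20, 90C33

\noindent{\bfseries Keywords:} variational inequality, linesearch, nonmonotone stepsizes, continuous operator, restart, lower bound.}

\section{Introduction}
We study the variational inequality
\begin{equation}\label{vi}
\text{find }x^*\in\E\colon\quad \lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\E,
\end{equation}
given by an operator $F\colon\E\to\E$ and a convex function $g$. Malitsky \cite{M18} solves it by the iteration
\begin{equation}\label{peg}
y_n=x_n+\tau_n(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{\la_ng}(x_n-\la_nF(y_n)).
\end{equation}
The numbers $\tau_n,\la_n$ come from a linesearch that evaluates only $F$. In its basic form it enforces
\begin{equation}\label{test}
\la_n\n{F(y_n)-F(y_{n-1})}\le\alpha\n{y_n-y_{n-1}}.
\end{equation}
His main result \cite[Theorem 1]{M18} is that two such algorithms converge for $\alpha<\sqrt2-1$, provided that $F$ is monotone and locally Lipschitz, $g$ is continuous on its domain, and a solution exists. That paper ends by asking whether the bound on $\alpha$ can be raised.

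We give two answers. For the original pair of algorithms the threshold is exactly $1/2$ (Theorems \ref{th1} and \ref{th4}). If the iteration may be changed, one can go up to
\[
\alpha_*=2\ph^{-5/2}=0.60056\ldots,\qquad \ph=\tfrac{1+\sqrt5}{2}
\]
(Theorems \ref{th2} and \ref{th3}), and this is the limit of what tests like \eqref{test} can certify (Theorem \ref{th5}). Both convergence theorems dispense with local Lipschitz continuity of $F$ and with continuity of $g$, and they use monotonicity only with respect to solutions.

Section \ref{main} contains the algorithms and their analysis. Section \ref{sharp} proves that the constants are sharp, and Section \ref{comp} compares the guarantees.

\subsection{Preliminaries}
The space $\E$ is Euclidean and finite-dimensional. We use the following facts about a proper lower semicontinuous (l.s.c.) convex function $g$; see \cite{BC}. The subdifferential $\partial g$ is monotone and has a closed graph. We have $p=\prox_g(x)$ if and only if $x-p\in\partial g(p)$, and $\prox_g$ is nonexpansive. We write $\delta_C$ for the indicator of a closed convex set $C$ and put
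\[
\Psi(x,y)=\lr{F(x),y-x}+g(y)-g(x),\qquad x\in\dom g.
\]
A point $x^*$ solves \eqref{vi} if and only if $\Psi(x^*,\cdot)\ge0$, or equivalently $-F(x^*)\in\partial g(x^*)$.

\subsection{Stepsize perspective}
For an $L$-Lipschitz operator, a natural measure of a method is its stepsize per value of $F$, in units of $1/L$. The methods of Korpelevich \cite{K} and Tseng \cite{T} use two values for a step below $1/L$, which gives $1/2$. The forward-reflected-backward method \cite{MT} also gives $1/2$, and for monotone inclusions this cannot be improved \cite{Sh2}. The reflected gradient method, which is \eqref{peg} with $\tau_n=1$ and a fixed step, was introduced with the constant $\sqrt2-1$ \cite{M15}. Chang, Li and Yang \cite{CLY} recall that $1/2$ is known for $g=\delta_C$, raise the question for general $g$, and reach this value with an averaged variant.

Larger constants are known for linear problems without constraints. Shehu \cite{Sh1} obtains the threshold $1/\sqrt3$ for the reflected method on affine operators. On a rotation of the plane, extrapolation with a coefficient $\theta$ is stable exactly when $\la^2L^2<\frac{2\theta-1}{\theta^2(2\theta+1)}$; see \cite[Example 2.1]{OTL} and \cite{Sh1}. This expression has the maximum $\alpha_*^2$ at $\theta=\ph/2$. Thus the number $\alpha_*$ is already visible in that example. Our task is to reach it for a nonlinear operator and a general $g$ when $L$ is unknown or does not exist.

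\subsection{Linesearch perspective}
Tseng's linesearch \cite{T} needs only continuity of $F$, but it computes a proximal point in every trial. So do the linesearch of \cite{MT} and its version for continuous operators \cite{MR}. Projective splitting \cite{JE} backtracks without proximal steps under mere continuity, at the price of at least two values of $F$ per iteration. In \cite{CLBY} the parameter range of \eqref{peg} is widened by changing the extrapolation and the stepsize rule. The explicit rules of \cite{M20,STV,OTL,CLY} avoid a linesearch and assume local Lipschitz continuity. To our knowledge, none of these adaptive methods is guaranteed to exceed $1/2$ per value of $F$.

Several tools below are borrowed. Lemma \ref{l2} starts from the same proximal inequalities as \cite{M18}. Restarting from an average is familiar from primal-dual methods \cite{AHLL}. The coefficients of Algorithm 3 were found by the method of quadratic constraints \cite{LRP}, though the proofs do not depend on it. Theorem \ref{th5} combines a resisting oracle \cite{NY} with a one-point extension argument of Kirszbraun type \cite{Mi}.

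\section{Main part}\label{main}
Our standing assumptions are:
\begin{itemize}
\item[\bf A1] $F\colon\E\to\E$ is continuous.
\item[\bf A2] $g\colon\E\to(-\infty,+\infty]$ is proper, l.s.c.\ and convex.
\item[\bf A3] The solution set $X^*$ is nonempty, and every $x\in X^*$ satisfies
\begin{equation}\label{star}
\lr{F(y)-F(x),y-x}\ge0\quad\forall y\in\E.
\end{equation}
\end{itemize}
A monotone operator satisfies \eqref{star} for all $x$.

\subsection{Algorithms 1 and 2}
We restate the two algorithms of \cite{M18}. Only the range of $\alpha$ is new.

\medskip\hrule\smallskip
\noindent\textbf{Initialization:} Take $\alpha\in(0,\frac12)$, $\sigma\in(0,1)$, $\la_0,\la_{\max}>0$, $x_0,x_1,y_0\in\E$ and $\tau_0=1$.

\noindent\textbf{Main iteration} ($n\ge1$): Try $\tau_n=\hat\tau_n\sigma^i$ for $i=0,1,\dots$, with $y_n$ as in \eqref{peg}, until a trial is accepted. Then compute $x_{n+1}$ by \eqref{peg}.

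\noindent\textbf{Algorithm 1} (for $g=\delta_C$). Here $\hat\tau_n=1$. A trial is accepted if some positive $\la_n\le\min\{\frac{1+\tau_{n-1}}{\tau_n}\la_{n-1},\la_{\max}\}$ satisfies
\begin{equation}\label{test1}
\n{\la_nF(y_n)-\tau_n\la_{n-1}F(y_{n-1})}\le\alpha\n{y_n-y_{n-1}}.
\end{equation}
The largest such $\la_n$ is used.

\noindent\textbf{Algorithm 2.} Here $\hat\tau_n=\sqrt{1+\tau_{n-1}}$ if $\la_{n-1}\le\la_{\max}/2$, and $\hat\tau_n=1$ otherwise. One sets $\la_n=\tau_n\la_{n-1}$ and accepts the trial if \eqref{test} holds.
\smallskip\hrule\medskip

In both cases \eqref{test1} holds, $(\la_n)$ is bounded, $1\le\hat\tau_n\le2$, and
\begin{equation}\label{grow}
\la_{n+1}\tau_{n+1}\le\la_n(1+\tau_n).
\end{equation}
Write $d_n=x_n-x_{n-1}$ and $y_n(\tau)=x_n+\tau d_n$.

\begin{lemma}\label{l1}
In both algorithms some trial is accepted in each iteration.
\end{lemma}
\begin{proof}
It suffices to show that $\tau\la_{n-1}\n{F(y_n(\tau))-F(y_{n-1})}\le\alpha\n{y_n(\tau)-y_{n-1}}$ for all small $\tau>0$. If $x_n\ne y_{n-1}$, the left side tends to zero and the right side to a positive number. If $x_n=y_{n-1}$, the left side is $o(\tau)$ and the right side is $\alpha\tau\n{d_n}$; both vanish when $d_n=0$.
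\end{proof}

For $n\ge2$ define
\begin{gather*}
\xi_n=-d_n-\la_{n-1}F(y_{n-1})\in\la_{n-1}\partial g(x_n),\\
f_n=\la_nF(y_n)-\tau_n\la_{n-1}F(y_{n-1}),\qquad h_n=\xi_{n+1}-\tau_n\xi_n,
\end{gather*}
so that $y_n-x_{n+1}=f_n+h_n$. The gain over \cite{M18} comes from keeping these two summands apart.

\begin{lemma}\label{l2}
For $x\in X^*$ and $n\ge3$ put
\begin{align*}
a_n&=\n{x_n-x}^2+\n{f_{n-1}}^2+\n{h_{n-1}}^2+2\la_n\tau_n\Psi(x,x_{n-1}),\\
b_n&=\n{y_n-x_n}^2+\n{f_{n-1}}^2+\n{h_{n-1}}^2.
\end{align*}
Then $a_{n+1}\le a_n-(1-4\alpha^2)b_n$. Consequently $(x_n)$ is bounded, and $y_n-x_n$, $y_n-x_{n+1}$, $d_n$, $f_n$, $h_n$ tend to zero.
\end{lemma}
\begin{proof}
We have $\tau_n\xi_n\in\la_n\partial g(x_n)$. In Algorithm 1 this is because $\partial g(x_n)$ is a cone, and in Algorithm 2 because $\la_n=\tau_n\la_{n-1}$. Hence
\begin{align*}
\lr{\xi_{n+1},y_n-x}&=\lr{\xi_{n+1},x_{n+1}-x}+\lr{\tau_n\xi_n,\tau_nd_n-d_{n+1}}+\lr{h_n,f_n+h_n}\\
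&\ge\la_n\bigl((1+\tau_n)g(x_n)-\tau_ng(x_{n-1})-g(x)\bigr)+\lr{h_n,f_n+h_n}.
\end{align*}
We insert this and \eqref{star} into the identity
\[
\n{x_{n+1}-x}^2=\n{x_n-x}^2-\n{y_n-x_n}^2+\n{f_n+h_n}^2-2\lr{\la_nF(y_n)+\xi_{n+1},y_n-x}
\]
and obtain
\begin{multline*}
\n{x_{n+1}-x}^2+2\la_n(1+\tau_n)\Psi(x,x_n)\\
\le\n{x_n-x}^2+2\la_n\tau_n\Psi(x,x_{n-1})-\n{y_n-x_n}^2+\n{f_n}^2-\n{h_n}^2.
\end{multline*}
By \eqref{grow} this gives $a_{n+1}\le a_n-b_n+2\n{f_n}^2$.

Monotonicity of $\la_{n-1}\partial g$ yields $\lr{h_{n-1},d_n}\ge0$. Since $y_n-y_{n-1}=(\tau_nd_n-h_{n-1})-f_{n-1}$, we get $\n{y_n-y_{n-1}}^2\le2b_n$. By \eqref{test1}, $2\n{f_n}^2\le4\alpha^2b_n$. The remaining claims follow from $a_n\ge0$ and $\sum b_n<\infty$.
\end{proof}

Without a Lipschitz condition we have no lower bound on the stepsizes. The next lemma replaces it.

\begin{lemma}\label{l3}
The numbers $r_n=\n{d_n}/\la_{n-1}$ satisfy $\liminf r_n=0$.
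\end{lemma}
\begin{proof}
Suppose that $r_n\ge r>0$ for large $n$. Then $\la_n\to0$. All statements below are for large $n$. By Lemma \ref{l2} and uniform continuity of $F$ on bounded sets,
\[
\varepsilon_n:=\max_{0\le\tau\le2}\n{F(y_n(\tau))-F(y_{n-1})}\to0.
\]
As $x_n=\prox_{\la_ng}(x_n+\la_n\xi_n/\la_{n-1})$, nonexpansiveness gives
\begin{equation}\label{slow}
r_{n+1}\le\n{F(y_n)+\xi_n/\la_{n-1}}\le r_n+\varepsilon_n\le(1+\varepsilon_n/r)r_n.
\end{equation}

Let $\kappa=(1-\sigma)/2$, and call a trial $\tau$ \emph{long} if $\n{y_n(\tau)-y_{n-1}}\ge\kappa\n{d_n}$. The first two trial points are at least $2\kappa\n{d_n}$ apart, so one of these trials is long. A long trial satisfies \eqref{test1} with the stepsize $\tau\la_{n-1}$, because $2\varepsilon_n\le\alpha\kappa r$. Therefore $\tau_n\ge\sigma$. We claim that
\begin{equation}\label{34}
\la_n\ge\tfrac34\tau_n\la_{n-1}.
\end{equation}
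This is clear unless Algorithm 1 accepts a trial that is not long, which must be $\tau_n=1$. In that case $x_{n-1}\in C$ gives $r\le r_n\le\n{F(y_{n-1})}$, and \eqref{test1} implies
\[
(1-\alpha\kappa)\la_{n-1}\n{F(y_{n-1})}\le\la_n\n{F(y_n)}\le(1+\varepsilon_n/r)\la_n\n{F(y_{n-1})}.
\]
Since $\alpha\kappa<1/4$, \eqref{34} follows.

If the first trial is long, then $\la_n\ge(1+\delta)\la_{n-1}$ for a fixed $\delta>0$. For Algorithm 2 take $1+\delta=\sqrt{1+\sigma}$. For Algorithm 1 take $\delta\le\sigma$ with $\delta\sup_k\n{F(y_k)}<\alpha\kappa r$; then the stepsize $(1+\delta)\la_{n-1}$ is admissible and satisfies \eqref{test1}.

If the first trial is not long, the identity $y_n(\hat\tau_n)-y_{n-1}=(1+\hat\tau_n)d_n-\tau_{n-1}d_{n-1}$ gives $\frac32\n{d_n}\le\tau_{n-1}\n{d_{n-1}}$. By \eqref{34} for $n-1$, this implies $r_n\le\frac89r_{n-1}$. In view of \eqref{slow} and $r_n\ge r$, such indices have density zero.

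Thus $\la_n/\la_{n-1}$ is at least $1+\delta$ on a set of density one and at least $3\sigma/4$ elsewhere. Hence $\la_n\to\infty$, a contradiction.
\end{proof}

\subsection{Algorithm 3}
To pass $1/2$ we separate the proximal points from the sequence that is extrapolated, and we change the stepsize only after averaging. Put
\[
\theta=\frac\ph2,\qquad\gamma=\ph+\frac12=\frac{\ph^3}2,\qquad\mu=\theta\gamma=\frac{\ph^4}4.
\]
Note that $\mu\alpha_*^2=1/\ph$ and $2(\gamma-1)=\sqrt5$. All identities between the coefficients below follow from $\ph^2=\ph+1$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 3. Initialization:} Take $\alpha\in(0,\alpha_*)$, $\sigma\in(0,1)$, an integer $M\ge5$, $v_0\in\E$ and $\la_0>0$.

\noindent\textbf{Run} $j=0,1,\dots$, with $v=v_j$ and $\la=\la_j$:
\begin{enumerate}
\item Set $x_{-1}=\prox_{\ph\la g}(v-\ph\la F(v))$, $d_0=(x_{-1}-v)/\ph$ and $z_0=y_{-1}=v$.
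\item For $n=0,\dots,M$ set $y_n=z_n+\theta d_n$ and check that
\begin{equation}\label{test3}
\la^2\sum_{k=0}^n\n{F(y_k)-F(y_{k-1})}^2\le\alpha^2A_n,\qquad A_n:=\sum_{k=0}^n\n{y_k-y_{k-1}}^2.
\end{equation}
If \eqref{test3} is violated, the run \emph{fails}; go to step 3. Otherwise compute
\begin{gather*}
x_n=\prox_{\gamma\la g}\bigl(z_n-\tfrac12d_n-\gamma\la F(y_n)\bigr),\\
d_{n+1}=(x_n-z_n+\tfrac12d_n)/\gamma,\qquad z_{n+1}=z_n+d_{n+1}.
\end{gather*}
\item Let $x_m$ be the last proximal point. If $m<5$, set $v_{j+1}=v$. Otherwise the run is \emph{productive}, and
\[
v_{j+1}=\pi_0v+\sum_{n=1}^m\pi_nx_n,\qquad\pi_0=0.9^m,\quad\pi_n=0.1\cdot0.9^{m-n}.
\]
\item Set $\la_{j+1}=\sigma\la$ if the run failed, and $\la_{j+1}=\la/\sigma$ otherwise.
\end{enumerate}
\hrule\medskip

Condition \eqref{test3} holds whenever \eqref{test} holds at each step. The sums and the average can be updated recursively, and no $\la_{\max}$ is needed. For $g=0$ we have $z_{n+1}=z_n-\la F(y_n)$, so $\la$ is a stepsize in the same sense as in \eqref{peg}.

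For the rest of this subsection fix one run, and define $y_{m+1}$ by the formula of step 2. We have $y_0-y_{-1}=\theta d_0$ and $y_k-y_{k-1}=(1+\theta)d_k-\theta d_{k-1}$ for $k\ge1$. The squared norm of the latter vector is at least $(1+\theta)\n{d_k}^2-\theta\n{d_{k-1}}^2$. Summation gives
\begin{equation}\label{dA}
\sum_{k=0}^n\n{d_k}^2\le A_n+(1+\theta-\theta^2)\n{d_0}^2\le3A_n,\qquad0\le n\le m+1.
\end{equation}

Fix also a point $x\in\dom g$ that satisfies \eqref{star}. For $-1\le n\le m$ put
\begin{gather*}
\xi_n=-d_{n+1}-\la F(y_n)\in\la\partial g(x_n),\qquad\psi_n=\la\Psi(x,x_n),\\
\ell_n(y)=\psi_n+\lr{\xi_n+\la F(x),y-x_n},\qquad\Gamma_n=-\lr{d_{n+1},y_n-x}-\ell_n(y_n).
\end{gather*}
The affine function $\ell_n$ minorizes $\la\Psi(x,\cdot)$ and agrees with it at $x_n$. Therefore
\[
\Gamma_n=\la\lr{F(y_n)-F(x),y_n-x}-\ell_n(x)\ge0,
\]
and for $n\ge0$, with $\eta_n=\xi_n-\xi_{n-1}$,
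\begin{equation}\label{ell}
\ell_n(y)-\ell_{n-1}(y)\ge\lr{\eta_n,y-x_n}\quad\forall y\in\E.
\end{equation}
Finally, let $S_n=s_0+\dots+s_n$, where
\begin{equation}\label{sn}
\begin{aligned}
s_n&=\ph^{-1}\n{y_n-y_{n-1}}^2-\mu\la^2\n{F(y_n)-F(y_{n-1})}^2\\
&=\ph^{-1}\n{y_n-y_{n-1}}^2-\mu\n{d_{n+1}-d_n+\eta_n}^2.
\end{aligned}
\end{equation}
By \eqref{test3},
\begin{equation}\label{S}
S_n\ge\mu(\alpha_*^2-\alpha^2)A_n\ge0,\qquad0\le n\le m.
\end{equation}
In the next three proofs we abbreviate $a=d_{n+1}$, $b=d_n$, $e=d_{n-1}$.

\begin{lemma}\label{l4}
Let $t_n=z_n+\ph d_n$ and
\[
V_n=\n{z_n-x}^2+\ph^{-1}\n{y_n-y_{n-1}}^2-2\theta^2\n{d_n}^2-\ph\,\ell_{n-1}(t_n).
\]
Then $V_{n+1}+2\Gamma_n+2\psi_n+s_n+\mu\n{\eta_n}^2\le V_n$ for $0\le n\le m$.
\end{lemma}
\begin{proof}
Expanding the squares, we find
\begin{gather*}
\n{z_{n+1}-x}^2-\n{z_n-x}^2=-2\Gamma_n-2\ell_n(y_n)-\ph\lr{a,b}+\n a^2,\\
\ph^{-1}\n{y_{n+1}-y_n}^2-2\theta^2\n a^2=\mu\n{a-b}^2+\ph\lr{a,b}-\n a^2-2\theta^2\n b^2.
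\end{gather*}
Since $t_n-x_n=\gamma(b-a)$, \eqref{ell} gives $\ph\ell_{n-1}(t_n)\le\ph\ell_n(t_n)+2\mu\lr{\eta_n,a-b}$. We add these three relations and use \eqref{sn}:
\[
V_{n+1}-V_n\le-2\Gamma_n-s_n-\mu\n{\eta_n}^2-2\ell_n\bigl(y_n+\theta(t_{n+1}-t_n)\bigr).
\]
As $t_{n+1}-t_n=\ph^2a-\ph b$, the argument of $\ell_n$ equals $z_n+\gamma a-b/2=x_n$.
\end{proof}

The last two terms of $V_n$ may be negative, and they depend on $\la$. We must get rid of them before $\la$ can change. The next lemma removes the term with $\ell_{n-1}$. For $n\ge1$ put
\begin{gather*}
T_n=\theta\psi_{-1}+\sum_{k=0}^{n-1}\psi_k+\theta\psi_{n-1},\qquad
G_n=\sum_{k=0}^{n-2}\Gamma_k+\tfrac12\Gamma_{n-1}+\gamma\Gamma_n,\\
R_n=-2\mu\lr{d_{n+1},d_n}+\gamma\lr{d_n,d_{n-1}}-\theta^2\n{d_{n-1}}^2.
\end{gather*}
In each of $T_n$ and $G_n$ the coefficients are positive and add up to $n+\ph$.

\begin{lemma}\label{l5}
For $1\le n\le m$,
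\begin{equation}\label{closed}
\n{x_n-x}^2+R_n+S_n+\ph s_n+0.9\n{d_0}^2+2T_n+2G_n\le\n{v-x}^2.
\end{equation}
\end{lemma}
\begin{proof}
We use the relations
\begin{equation}\label{pos}
\begin{gathered}
y_n=z_n+\theta b,\qquad x_n=z_n+\gamma a-\tfrac12b,\qquad t_{n+1}=z_n+\ph^2a,\\
y_{n-1}=z_n-b+\theta e,\qquad x_{n-1}=z_n+(\gamma-1)b-\tfrac12e.
\end{gathered}
\end{equation}
In particular $z_{n+1}-x_n=\frac12(b-\sqrt5a)$. Expand $\n{z_{n+1}-x}^2$ around $x_n$, and express $\lr{a,y_n-x}$ and $\lr{b,y_{n-1}-x}$ through $\Gamma_n$ and $\Gamma_{n-1}$. This gives
\[
V_{n+1}=\n{x_n-x}^2+\sqrt5\,\Gamma_n-\Gamma_{n-1}+I+Q,
\]
where $I=\sqrt5\,\ell_n(y_n)-\ell_{n-1}(y_{n-1})-\ph\ell_n(t_{n+1})$ and
\begin{align*}
Q&=\tfrac14\n{b-\sqrt5a}^2-\sqrt5\lr{a,x_n-y_n}+\lr{b,x_n-y_{n-1}}\\
&\qquad+\ph^{-1}\n{(1+\theta)a-\theta b}^2-2\theta^2\n a^2\\
&=-\ph\mu\n a^2+\gamma\lr{a,b}+(\theta^2+\tfrac12)\n b^2-\theta\lr{b,e}.
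\end{align*}
By \eqref{pos}, $\sqrt5y_n-y_{n-1}-\ph t_{n+1}=\ph x_{n-1}-2x_n$, and the coefficients on the two sides have the same sum. Hence, using \eqref{ell} twice,
\begin{align*}
I&=\ph\ell_n(x_{n-1})-2\psi_n+\ell_n(y_{n-1})-\ell_{n-1}(y_{n-1})\\
&\ge\ph\psi_{n-1}-2\psi_n+\lr{\eta_n,\ph(x_{n-1}-x_n)+y_{n-1}-x_n}\\
&=\ph\psi_{n-1}-2\psi_n-2\mu\lr{\eta_n,\ph(a-b)+b}.
\end{align*}
Now add $Q+\mu\n{\eta_n}^2-\ph s_n$, with $s_n$ written as in the second line of \eqref{sn}. The terms containing $\eta_n$ combine to $\ph^2\mu\n{\eta_n}^2-2\mu\lr{\eta_n,b}\ge-\theta^2\n b^2$. Moreover,
\[
Q+\ph\mu\n{a-b}^2-\n{(1+\theta)b-\theta e}^2-\theta^2\n b^2=R_n.
\]
We have shown that
\[
V_{n+1}+\mu\n{\eta_n}^2\ge\n{x_n-x}^2+R_n+\ph s_n+\sqrt5\,\Gamma_n-\Gamma_{n-1}+\ph\psi_{n-1}-2\psi_n.
\]
On the other hand, $t_0=x_{-1}$ and $(2-\ph^{-1})\theta^2>0.9$. So Lemma \ref{l4} yields
\[
V_{n+1}+\mu\n{\eta_n}^2+S_n+2\sum_{k=0}^n(\Gamma_k+\psi_k)\le V_0\le\n{v-x}^2-0.9\n{d_0}^2-\ph\psi_{-1}.
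\]
The last two inequalities give \eqref{closed}.
\end{proof}

The form $R_n$ is indefinite. It will be absorbed by the variance of the points averaged in step 3.

\begin{lemma}\label{l6}
Let $m\ge0$ and $w\in\E$. For $0\le n\le m$ put
\[
\Phi_n=1.9\n{z_{n+1}-w}^2-1.6\lr{z_{n+1}-w,d_{n+1}}+0.85\n{d_{n+1}}^2+\tfrac{10}9\theta^2\n{\ph d_{n+1}-d_n}^2.
\]
Then $\Phi_n\ge\frac12\n{d_{n+1}}^2$, $\ \Phi_0\le10\n{v-w}^2+4.5\n{d_0}^2$, and
\[
\Phi_n\le0.9\,\Phi_{n-1}+\n{x_n-w}^2+R_n,\qquad1\le n\le m.
\]
\end{lemma}
\begin{proof}
The first claim follows from $0.85-0.8^2/1.9>\frac12$.

The expression $0.9\Phi_{n-1}+\n{x_n-w}^2+R_n-\Phi_n$ does not contain $e$, because $R_n+\theta^2\n{\ph b-e}^2=\mu\n b^2-2\mu\lr{a,b}$. As a quadratic form in $(z_n-w,a,b)$ it has the matrix
\[
\begin{pmatrix}
0.81&\gamma-1.1&-1.22\\
\gamma-1.1&\gamma^2-1.15-\frac{10}9\mu&\frac1{18}\gamma-\mu\\
-1.22&\frac1{18}\gamma-\mu&1.015+\mu-\frac{10}9\theta^2
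\end{pmatrix}.
\]
The Schur complement of the entry $0.81$ has diagonal entries $0.152\ldots$ and $0.163\ldots$ and off-diagonal entry $-0.062\ldots$. Hence the matrix is positive definite, which proves the third claim.

Since $x_0-x_{-1}=\gamma(d_1-d_0)$, monotonicity of $\partial g$ gives $\lr{\eta_0,d_1-d_0}\ge0$. Together with \eqref{test3} for $n=0$, this implies
\[
\n{d_1-d_0}\le\n{d_1-d_0+\eta_0}\le\alpha\theta\n{d_0}\le\tfrac12\n{d_0}.
\]
Thus $\n{d_1}\le1.5\n{d_0}$ and $\n{\ph d_1-d_0}\le1.43\n{d_0}$. Finally,
\begin{align*}
\Phi_0&=1.9\n{v-w}^2+2.2\lr{v-w,d_1}+1.15\n{d_1}^2+\tfrac{10}9\theta^2\n{\ph d_1-d_0}^2\\
&\le10\n{v-w}^2+1.3\n{d_1}^2+0.73\n{\ph d_1-d_0}^2\le10\n{v-w}^2+4.5\n{d_0}^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l7}
Let $c=\mu(\alpha_*^2-\alpha^2)/30$. The output $v^+$ of a productive run satisfies
\begin{equation}\label{fejer}
\n{v^+-x}^2+c\sum_{k=0}^{m+1}\n{d_k}^2+2\sum_{n=1}^m\pi_n(T_n+G_n)\le\n{v-x}^2.
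\end{equation}
\end{lemma}
\begin{proof}
All sums over $n$ run from $1$ to $m$. Iterating Lemma \ref{l6} with $w=v^+$, we get
\begin{align*}
\sum\pi_n\bigl(\n{x_n-v^+}^2+R_n\bigr)&\ge0.1(\Phi_m-\pi_0\Phi_0)\\
&\ge0.05\n{d_{m+1}}^2-\pi_0\n{v-v^+}^2-0.45\pi_0\n{d_0}^2.
\end{align*}
Since $\pi_0+\dots+\pi_m=1$,
\[
\pi_0\n{v-x}^2+\sum\pi_n\n{x_n-x}^2=\n{v^+-x}^2+\pi_0\n{v-v^+}^2+\sum\pi_n\n{x_n-v^+}^2.
\]
Summation by parts, with $S_n\ge0$ and $\pi_1\le\dots\le\pi_m$ tracked as $\pi_{n+1}-\pi_n=\pi_n/9$, gives
\begin{align*}
\sum\pi_n(S_n+\ph s_n)&=(1+\ph)\pi_mS_m+\bigl(1-\tfrac\ph9\bigr)\sum_{n<m}\pi_nS_n-\ph\pi_1S_0\\
&\ge0.1S_m-0.08\pi_0\n{d_0}^2.
\end{align*}
Here we used $\pi_1=\pi_0/9$ and $\ph S_0\le\theta^2\n{d_0}^2$. Multiply \eqref{closed} by $\pi_n$, sum over $n$, and add $\pi_0\n{v-x}^2$ to both sides. The three relations above then yield
\begin{multline*}
\n{v^+-x}^2+0.05\n{d_{m+1}}^2+0.1S_m+(0.9-1.43\pi_0)\n{d_0}^2\\
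+2\sum\pi_n(T_n+G_n)\le\n{v-x}^2.
\end{multline*}
As $m\ge5$, we have $\pi_0<0.6$, so the coefficient of $\n{d_0}^2$ is positive. It remains to apply \eqref{S} and \eqref{dA} and to note that $c<0.05$.
\end{proof}

\subsection{Proof of convergence}

\begin{theorem}\label{th1}
Assume A1--A3 and let $\alpha\in(0,1/2)$. For both Algorithm 1 and Algorithm 2, the sequences $(x_n)$ and $(y_n)$ have a common limit in $X^*$.
\end{theorem}
\begin{proof}
We use the notation of Lemma \ref{l2}. By Lemmas \ref{l2} and \ref{l3}, there is a subsequence along which $d_n/\la_{n-1}\to0$ and $x_n$ tends to some $x^*$. Along it $y_{n-1}\to x^*$, so the subgradients $\xi_n/\la_{n-1}\in\partial g(x_n)$ tend to $-F(x^*)$. Hence $x^*\in X^*$. Along the same subsequence,
\[
0\le\Psi(x^*,x_n)\le\lr{F(x^*)+\xi_n/\la_{n-1},x_n-x^*}\to0.
\]
Take $x=x^*$ in Lemma \ref{l2}. Since $(\la_n\tau_n)$ is bounded, $a_{n+1}\to0$ along the subsequence. As $(a_n)$ is nonincreasing, $a_n\to0$. Thus $x_n\to x^*$ and $y_n\to x^*$.
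\end{proof}

\begin{theorem}\label{th2}
Assume A1--A3 and let $\alpha\in(0,\alpha_*)$. The sequence $(v_j)$ of Algorithm 3 converges to a point of $X^*$, and its distance to each solution is nonincreasing.
\end{theorem}
\begin{proof}
Let $D_j=\max_{0\le k\le m+1}\n{d_k}$ in run $j$. For $x\in X^*$ we have $T_n,G_n\ge0$. By Lemma \ref{l7}, $\n{v_j-x}$ is nonincreasing and the sum of $D_j^2$ over the productive runs is finite. We claim that
\begin{equation}\label{claim}
D_j\to0\quad\text{and}\quad D_j/\la_j\to0\quad\text{along a subsequence.}
\end{equation}
This is clear if, for some $\delta>0$, infinitely many productive runs have $\la_j\ge\delta$.

Suppose the contrary. A run that does not fail is productive, so for each $\delta>0$ we eventually have $\la_{j+1}\le\max\{\sigma\la_j,\delta/\sigma\}$. Hence $\la_j\to0$ and infinitely many runs fail. For $x\in X^*$ and $t>0$, nonexpansiveness gives
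\begin{equation}\label{ne}
\n{\prox_{tg}(p-tF(y))-x}\le\n{p-x}+t\n{F(y)-F(x)}.
\end{equation}
The sequences $(v_j)$ and $(\la_j)$ are bounded, and a run has at most $M+2$ proximal steps. By \eqref{ne} and induction, the points of all runs lie in one bounded set. In a failed run \eqref{test3} is violated for $n=m+1\le M$, so by \eqref{dA}
\[
D_j^2\le3\alpha^{-2}\la_j^2\sum_{k=0}^{m+1}\n{F(y_k)-F(y_{k-1})}^2.
\]
Along the failed runs this first gives $D_j\to0$. Then $\max_k\n{y_k-y_{k-1}}\to0$, the sum tends to zero by uniform continuity, and \eqref{claim} follows.

Let $x^*$ be a cluster point of $(v_j)$ along the subsequence in \eqref{claim}. In run $j$ we have $-d_0/\la_j-F(v_j)\in\partial g(v_j+\ph d_0)$. In the limit we get $x^*\in X^*$. Since $\n{v_j-x^*}$ is nonincreasing, $v_j\to x^*$.
\end{proof}

\subsection{Rate of convergence}
We now check that the restarts do not cancel the gain in $\alpha$. Let $N_J$ be the number of values of $F$ computed in runs $0,\dots,J-1$, including all discarded work. The number of proximal steps is at most $N_J$. Give a productive run the weight
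\begin{equation}\label{weight}
\la\sum_{n=1}^m\pi_n(n+\ph)=\la\bigl(m+\ph-9+(9-\ph)\,0.9^m\bigr)
\end{equation}
and any other run the weight zero. Let $\Lambda_J$ be the total weight of runs $0,\dots,J-1$.

\begin{theorem}\label{th3}
Under A1--A3, Algorithm 3 has the following properties.
\begin{enumerate}
\item[(i)] If $F$ is monotone and $\Lambda_J>0$, then an explicit convex combination $\bar x_J$ of the proximal points satisfies
\[
\Psi(x,\bar x_J)\le\frac{\n{v_0-x}^2}{2\Lambda_J}\quad\forall x\in\dom g.
\]
\item[(ii)] If $g=0$, then the points $y$ at which $F$ was evaluated carry weights $\omega_y\ge0$ with sum $\Lambda_J$ such that $2\sum_y\omega_y\lr{F(y),y-x}\le\n{v_0-x}^2$ for all $x\in X^*$.
\item[(iii)] If $F$ is $L$-Lipschitz in a neighbourhood of $x^*=\lim v_j$, with $L>0$, then there is a constant $K$ such that
\[
\Lambda_J\ge\Bigl(1-\frac{22}M\Bigr)\frac{\sigma\alpha}L\,N_J-K\quad\text{for all }J.
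\]
\end{enumerate}
\end{theorem}
\begin{proof}
Sum \eqref{fejer} over the productive runs. The terms $\pi_nT_n$ add up to a combination of the values $\Psi(x,x_k)$ whose weights are nonnegative, do not depend on $x$, and have sum $\Lambda_J$. Define $\bar x_J$ by these weights. Then (i) follows from $G_n\ge0$ and convexity of $\Psi(x,\cdot)$. For $g=0$ and $x\in X^*$ we have $T_n=0$ and $\Gamma_k=\la\lr{F(y_k),y_k-x}$, which gives (ii).

For (iii), apply \eqref{ne} with $x=x^*$. For large $j$, a run with $\la_j\le\alpha/L$ stays in the given neighbourhood and so does not fail. By step 4, there is $j_1$ such that $\la_j\ge\sigma\alpha/L$ for all $j\ge j_1$. From $j_1$ on, the number of failed runs therefore exceeds the number of the other runs by at most a constant. A run that does not fail uses $M+2$ values of $F$. Hence $J\le2N_J/M+O(1)$.

A run with $\nu$ values of $F$ has $\nu\le m+3$. By \eqref{weight}, its weight is at least $\la_j\max\{0,\nu-11\}$; this also holds when $m<5$. Summing over $j_1\le j<J$ proves (iii).
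\end{proof}

\section{Sharpness of the constants}\label{sharp}
\subsection{The constant $1/2$}
The bound in Theorem \ref{th1} cannot be raised even under the assumptions of \cite{M18}.

\begin{theorem}\label{th4}
For every $\alpha>1/2$ there are a smooth, Lipschitz, strongly monotone operator on $\R^3$ and initial points for which Algorithm 1, with $C=\R^3$, $\sigma=1/2$ and $\la_0=\la_{\max}=1$, generates a nonconstant periodic sequence.
\end{theorem}
\begin{proof}
Identify $\R^3$ with $\mathbb C\times\R$, and write $y$ for $(y,0)$.

If $\alpha\ge2/3$, take $F(y,t)=(\frac{1-3i}5y,t)$, $x_n=i^n$ and $y_n=(2+i)x_n$. Since $|\frac{1-3i}5|<\frac23$, the pair $\tau_n=\la_n=1$ is always accepted, and $x_n-F(y_n)=x_{n+1}$.

Let $1/2<\alpha<2/3$. Choose a root of unity $q\ne1$ so close to $1$ that
\[
|2-q|\le\alpha|3-q|,\qquad\alpha|4-q|<2.
\]
The number $\beta=2(1-\bar q)/(3-q)$ has real part $4(1-\operatorname{Re}q)^2/|3-q|^2>0$. Let $h\colon\mathbb C\to\R$ be smooth and compactly supported, equal to $0$ on the circle $|y|=|3-q|/2$ and to $1$ on the larger circle $|y|=|2-q|$. Put
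\[
F(y,t)=(\beta y,\ Kh(y)+Bt).
\]
The constant $K>0$ is fixed below. If $h$ is $L_h$-Lipschitz, then $F$ is strongly monotone as soon as $4B\operatorname{Re}\beta>K^2L_h^2$.

We show by induction that $x_n=q^{-n}$, $y_n=\frac{3-q}2x_n$, $\la_n=1$ is a trajectory. Note that $F(y_n)=(1-\bar q)x_n$. The first trial point is $y'=(2-q)x_n$, and
\[
\alpha\n{y'-y_{n-1}}=\tfrac\alpha2|1-q|\,|4-q|<|1-q|=\n{F(y_{n-1})}.
\]
The distance from $F(y_{n-1})$ to the line spanned by $F(y')=(\beta y',K)$ does not depend on $n$, and it tends to $\n{F(y_{n-1})}$ as $K\to\infty$. So for large $K$ no stepsize satisfies \eqref{test1}, and the first trial is rejected. The second trial, $\tau_n=1/2$, gives the point $y_n$. It is accepted with $\la_n=1$, because
\[
\n{F(y_n)-\tfrac12F(y_{n-1})}=\tfrac12|1-q|\,|2-q|\le\tfrac\alpha2|1-q|\,|3-q|=\alpha\n{y_n-y_{n-1}}.
\]
Finally, $x_n-F(y_n)=\bar qx_n=x_{n+1}$.
\end{proof}

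\subsection{The constant $\alpha_*$}
In Theorem \ref{th3} the Lipschitz constant enters only through one inequality for each new value of $F$. We show that no method can get more than $\alpha_*$ from A1--A3 and such inequalities. Put $\chi=\sqrt{2\alpha_*}>1$.

\begin{lemma}\label{l8}
Let $H$ be a subspace of $\E$, and let $a,b,u\in H$ satisfy $\n u\le\n a$ and $\lr{u,a}\ge1$. Then there are $p\in H$ and $\rho\in\R$ for which the three numbers
\begin{gather*}
c_1=\n{b-a}^2-\n{p-u}^2-\rho^2,\qquad c_2=\n b^2+\chi^2-\n p^2-\rho^2,\\
c_3=2(\lr{p,b}+\rho\chi-1)
\end{gather*}
are nonnegative.
\end{lemma}
\begin{proof}
The functions $c_i$ are concave in $(p,\rho)$, and $\min_ic_i$ attains its maximum. Suppose that this maximum is negative. By the separation theorem, some convex combination of the $c_i$ has a negative supremum. Adding a small multiple of $c_1+c_2+c_3$, which is bounded above, we make all its coefficients positive. So there are $s\in(0,1)$ and $t>0$ with
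\[
W:=\max_{p,\rho}\bigl(sc_1+(1-s)c_2+tc_3\bigr)<0.
\]
Let $P=1+t^2$ and $w=P-s>0$. We compute the maximum and then minimize over $b$:
\begin{align*}
W&=s\n{b-a}^2+(1-s)\n b^2-s\n u^2+\n{su+tb}^2+w\chi^2-2t\\
&\ge\frac{sw}P\bigl(\n a^2-\n u^2\bigr)+\frac{2s^2t}P\lr{u,a}+w\chi^2-2t\ \ge\ w\chi^2-\frac{2t}P(P-s^2).
\end{align*}
Now $P-s^2=2Pw-w^2-Pt^2\le2w(P-t\sqrt P)$. With $\nu=t/\sqrt P\in(0,1)$ we obtain
\[
W/w\ge\chi^2-4t(1-\nu)=\chi^2-4\nu\sqrt{\frac{1-\nu}{1+\nu}}.
\]
The subtracted term is largest at $\nu=1/\ph$, where it equals $4\ph^{-5/2}=\chi^2$. Hence $W\ge0$, a contradiction.
\end{proof}

\begin{theorem}\label{th5}
Let $g=0$, $L>0$ and $\dim\E\ge2N$. Consider any deterministic method that evaluates $F$ at distinct points $y_1,\dots,y_N$. For $n\ge2$ it chooses $y_n$ and an index $i(n)<n$ from the values seen so far. Then there is a smooth operator $F$ satisfying A3, with $X^*=\{x^*\}$, such that
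\begin{gather*}
\n{F(y_n)-F(y_{i(n)})}\le L\n{y_n-y_{i(n)}},\qquad2\le n\le N,\\
\lr{F(y_n),y_n-x^*}\ge\frac{L\n{y_1-x^*}^2}{2\alpha_*N}>0,\qquad1\le n\le N.
\end{gather*}
In particular, if $\omega_n\ge0$ and $2\sum_n\omega_n\lr{F(y_n),y_n-x^*}\le\n{y_1-x^*}^2$, then $\sum_n\omega_n\le\alpha_*N/L$.
\end{theorem}
\begin{proof}
We may assume that $L=1$ and $y_1=0$. When $y_n$ is requested, let $H_n$ be the span of $y_1,\dots,y_n,e_1,\dots,e_{n-1}$, choose a unit vector $e_n\perp H_n$, and put $x_n^*=-\chi(e_1+\dots+e_n)$. We construct answers $u_n\in H_n+\R e_n$ such that
\begin{equation}\label{inv}
\n{u_i}\le\n{y_i-x_n^*},\qquad\lr{u_i,y_i-x_n^*}\ge1\qquad(i\le n).
\end{equation}
Take $u_1=\chi e_1$. For $n\ge2$ apply Lemma \ref{l8} in $H_n$ with
\[
a=y_{i(n)}-x^*_{n-1},\qquad b=y_n-x^*_{n-1},\qquad u=u_{i(n)},
\]
and answer $u_n=p+\rho e_n$. Then $c_1\ge0$ is the required Lipschitz inequality, and $c_2,c_3\ge0$ are \eqref{inv} for $i=n$. For $i<n$, \eqref{inv} persists because $e_n\perp H_n$.

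Set $x^*=x_N^*$, so that $\n{x^*}^2=2\alpha_*N$. Choose disjoint closed balls around the points $y_n$ on which $\lr{u_n,y-x^*}>0$. Let $\zeta_n\colon\E\to[0,1]$ be smooth and supported in the $n$th ball, with $\zeta_n(y_n)=1$. The operator
\[
F(y)=\Bigl(1-\sum_n\zeta_n(y)\Bigr)(y-x^*)+\sum_n\zeta_n(y)u_n
\]
satisfies $F(y_n)=u_n$, $F(x^*)=0$, and $\lr{F(y),y-x^*}>0$ for $y\ne x^*$. Together with \eqref{inv} this proves the theorem.
\end{proof}

Parts (ii) and (iii) of Theorem \ref{th3} approach this bound asymptotically in $N$ as $\alpha\to\alpha_*$, $\sigma\to1$ and $M\to\infty$.

\section{Comparison}\label{comp}
Theorem \ref{th1} gives the algorithms of \cite{M18} the constant $1/2$ of \cite{MT} and, like Tseng's theorem \cite{T}, asks only for continuity of $F$. Their linesearch still needs no proximal steps.

For a monotone operator that is $L$-Lipschitz near the limit, Theorem \ref{th3} bounds $\Psi(x,\bar x_J)$ by $c_0L\n{v_0-x}^2/N_J$ for all large $J$. Any $c_0>1/(2\alpha_*)\approx0.833$ can be obtained by a choice of parameters that does not involve $L$. The extragradient method with the fixed step $1/L$ has $c_0=1$ \cite{N}, and the stepsize $(\sqrt2-1)/L$ corresponds to $c_0\approx1.207$.

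Algorithm 3 has costs of its own. Each restart takes a proximal step, and the best constants require long runs, which slows the adaptation of the stepsize. Our comparison concerns worst-case guarantees; we have not tested the method numerically.

\section{Conclusion}
The bound $\sqrt2-1$ in \cite[Theorem 1]{M18} can be replaced by $1/2$ and by no larger number, while local Lipschitz continuity of $F$ and continuity of $g$ can be dropped. A restarted iteration raises the constant to $\alpha_*$, which is optimal in the sense of Theorem \ref{th5}.

Two questions remain. The cycle in Theorem \ref{th4} is produced by Algorithm 1, so the threshold of Algorithm 2 alone may exceed $1/2$. Also, the operator in Theorem \ref{th5} need not be monotone or $L$-Lipschitz between all pairs of points, so a method that exploits more inequalities may do better than $\alpha_*$.

\end{document}
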